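# Deep Equilibrium Models are ε-Equivalent to Explicit Networks of Depth Θ(log log(1/ε)) for High-dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional Gaussian mixtures, Ling et al. (2024) matched the infinite-width kernels of deep equilibrium models (DEQs) with those of networks having at most two hidden layers. We ask how deep an explicit network must be to reproduce a *given* DEQ, whose width is proportional to the input dimension $p$. We consider networks of size $p^c$ that are either smooth and unsaturated, or Lipschitz with bounded spectral norms. We prove that *no fixed depth suffices*: for a random DEQ with any non-affine Lipschitz activation, the errors in the features and in the conjugate kernel stay bounded away from zero. Conversely, when the classes share a well-conditioned covariance, every norm-bounded contractive DEQ with a Tanh-like activation is approximated at depth $L$ with an error doubly exponentially small in $L$. For random Tanh DEQs and smooth unsaturated networks the two bounds match. The depth needed for error $\varepsilon$ is $\Theta(\log\log(1/\varepsilon)/\log c)$.

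## 1. Introduction

A DEQ (Bai et al., 2019) defines its features as the fixed point of one weight-tied layer. Each evaluation calls an iterative solver, and one would like to know whether the iteration can be avoided. Ling et al. (2024) raised this as two questions:

- *Do DEQs have an advantage over explicit networks?*
- *Does a given DEQ have an explicit equivalent?*

For Gaussian mixture data they showed that the conjugate kernel (CK) of a DEQ is determined, up to vanishing spectral norm, by four scalars. They then matched these scalars with shallow networks. Their kernels are taken at infinite width, where the weights have been averaged out. This leaves open whether a shallow network can compute the *function* computed by a particular DEQ.

This paper answers both questions at the level of functions. The explicit network may be polynomially larger than the DEQ, and may be designed with full knowledge of its weights. For a random Tanh DEQ, the best error at depth $L$ and size $p^c$ turns out to be $\exp(-c^{\Theta(L)})$; see Corollary 3.3.

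The usual sources of depth lower bounds are absent here. A contractive DEQ is Lipschitz, and lies within $\varepsilon$ of a polynomial whose degree does not depend on $p$. We use instead the structure of derivative tensors. A high derivative of a shallow network is a controlled sum of tensor products with many factors. The DEQ correlates with a chain of random matrices that is nearly orthogonal to every such product.

### 1.1. Our Contributions

1. Theorem 3.1 gives an error floor, independent of $p$, at every fixed depth and every polynomial size. It covers the output, the features, and the CK in spectral norm.
2. Theorem 3.2 converts contractive analytic DEQs, trained or not, into explicit networks of depth $O(\log\log(1/\varepsilon))$. The contraction bound for the unrolled iteration gives only $O(\log(1/\varepsilon))$.
3. Corollary 3.3 determines the optimal depth up to an absolute constant factor, including its dependence on the size exponent.

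### 1.2. Related Works

**Implicit versus explicit models.** The closest work is Ling et al. (2024), whose model and scaling we use. Wu et al. (2024) separate DEQs from feedforward networks using specially constructed targets with many linear regions or very steep slopes. Our target is a typical DEQ, with bounded Lipschitz constant.

**Depth separation.** One hidden layer was separated from two by Eldan & Shamir (2016), for Lipschitz targets at constant error by Safran et al. (2024), and under Gaussian inputs by Bortolotto et al. (2026). At larger depths, Telgarsky (2016) uses exponentially oscillating targets, and Safran (2026) uses a distribution of exponential spread. Ren et al. (2026) approximate a class of constant-depth networks by polynomials of polylogarithmic degree, which excludes targets of high degree. These arguments for larger depths do not apply to a contractive DEQ on Gaussian data. For unrestricted ReLU networks, a superpolynomial lower bound at all constant depths for an efficiently computable Lipschitz target would separate $\mathsf{TC}^0$ from $\mathsf{P/poly}$ (Vardi et al., 2021). This is why we restrict the explicit networks.

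**Arithmetic circuits and tensors.** Repeatedly expanding the largest factor of a product is an idea of Nisan & Wigderson (1996); see also Limaye et al. (2021). Testing a tensor against products over a partition gives the norms of Latała (2006). Our upper bound uses the depth reduction of Brent (1974) and Valiant et al. (1983).

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\odot$ for the entrywise product. For a function of the data, $\|F\|_{L^2}^2=\mathbb E_x\|F(x)\|^2$. Limits are taken as $p\to\infty$. The width $m$ and the sample size $n$ are both $\Theta(p)$.

**Definition 2.1 (DEQ).** Let $\phi$ be $\ell$-Lipschitz and let $\sigma_a,\sigma_b>0$. Given $a\in\mathbb R^m$, $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times p}$, the features $z^*$ and the output $f$ are defined by
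$$z^*(x)=\tfrac1{\sqrt m}\,\phi\big(\sigma_aAz^*(x)+\sigma_bBx\big),\qquad f(x)=a^\top z^*(x).$$

**Assumption 2.2 (Gaussian mixture).** The vector $\sqrt p\,x$ is drawn from a mixture of a fixed number $K$ of Gaussians $\mathcal N(\mu_i,\mathbf C_i)$, with mixture weights bounded below. Moreover $\|\mu_i\|,\|\mathbf C_i\|=O(1)$ and $\operatorname{tr}\mathbf C_1/p\to\tau_0^2>0$.

**Assumption 2.3 (Random DEQ).** The entries of $a,A,B$ are independent standard Gaussians, $\phi$ is not affine, and $\sigma_a^2<1/(4\ell^2)$.

**Definition 2.4 (Explicit networks).** A network of depth $L$ computes $Y(x)=W_{L+1}u^{(L)}+b_{L+1}$, where
$$u^{(0)}=x,\qquad h^{(l)}=W_lu^{(l-1)}+b_l,\qquad u^{(l)}_i=\sigma_{l,i}(h^{(l)}_i),\qquad 1\le l\le L.$$
It has *size* $p^c$ if the hidden widths, the output dimension, and the $\ell_1$ norm of every row of every $W_l$ are at most $p^c$. The biases are arbitrary.

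Fix a non-affine $C^\infty$ function $\sigma$ whose derivative of each order $j\ge1$ is bounded, such as Tanh, GELU or Swish. We consider two classes of networks of depth $L$ and size $p^c$.

- *Smooth unsaturated networks* $\mathcal S(L,c,q)$. Each activation is $\sigma$ or the identity, and each hidden preactivation satisfies $\mathbb E_x|h_i^{(l)}|^q\le p$.
- *Norm-bounded networks* $\mathcal B(L,c,\Lambda)$. The activations are arbitrary 1-Lipschitz functions, and $\|W_l\|\le\Lambda$ for all $l$.

**Remark 2.5 (On the two classes).** Identity neurons provide skip connections and input injection. The moment condition permits preactivations of order $p^{1/q}$. It holds for every $q$ and large $p$ when they have subexponential tails on a polylogarithmic scale.

The class $\mathcal B$ contains the Hard-Tanh and Leaky-ReLU networks of Ling et al. (2024) at widths $\Theta(p)$. Indeed, replacing an activation $\sigma_l(u)$ by $\sigma_l(\sqrt{m}\,u)/\sqrt{m}$ preserves its Lipschitz constant.

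For independent samples $x_1,\dots,x_n$, the finite-width CK matrices are
$$G=\big(z^*(x_i)^\top z^*(x_j)\big)_{i,j\le n},\qquad \Sigma_Y=\big(Y(x_i)^\top Y(x_j)\big)_{i,j\le n}.$$
The network $Y$ may depend on $a,A,B$ and on the mixture, but not on the samples.

## 3. Main Results

Section 3.1 states the lower bound. Section 3.2 states the upper bound and combines the two.

### 3.1. No Fixed Depth is Equivalent to a DEQ

**Theorem 3.1 (Error floor at every depth).** Under Assumptions 2.2 and 2.3 there is $\gamma>0$ with the following property. For integers $L,c\ge1$, put
$$k=(30c)^L,\qquad \varepsilon_k=(\gamma/\sqrt k)^k .$$
There is $q=q(L,c)$ such that, for every fixed $\Lambda$, the following hold with probability tending to one over $a,A,B$.

1. *(Output.)* Every scalar $g\in\mathcal S(L,c,q)$ satisfies $\|f-g\|_{L^2}\ge\varepsilon_k$.
2. *(Features.)* Every $Y\in\mathcal S(L,c,q)\cup\mathcal B(L,c,\Lambda)$ with $m$ outputs satisfies $\|z^*-Y\|_{L^2}\ge\varepsilon_k$.
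3. *(CK.)* Every $Y\in\mathcal S(L,c,q)\cup\mathcal B(L,c,\Lambda)$ satisfies $\big(\mathbb E_{x_1,\dots,x_n}\|G-\Sigma_Y\|^2\big)^{1/2}\ge\varepsilon_k^2$.

The proof is in Appendix B. The floor depends on neither $p$ nor $\Lambda$, and it is positive however small $\sigma_a>0$ is. Part 3 uses the metric of Ling et al. (2024). It is consistent with their theorem, in which $m\to\infty$ first.

### 3.2. Doubly Logarithmic Depth Suffices

**Theorem 3.2 (Explicit equivalent of a given DEQ).** Let Assumption 2.2 hold, and suppose that

- (i) the classes share a covariance $\mathbf C$ with $\|\mathbf C^{-1}\|=O(1)$;
- (ii) $\sup|\phi^{(j)}|\le M^jj!$ for some $M$ and all $j\ge1$.

Let $a,A,B$ be any weights with $\|a\|=O(\sqrt m)$, $\|B\|=O(\sqrt p)$ and $\sigma_a\ell\|A\|/\sqrt m\le\rho$ for a fixed $\rho<1$. Then there is a constant $C_0$ such that, for all integers $L\ge1$, $c\ge7$, $q\ge1$ and all sufficiently large $p$, some network in $\mathcal S(L,c,q)$ has outputs $(g,Y)$ with
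$$\|f-g\|_{L^2}+\|z^*-Y\|_{L^2}\le C_0\exp\big(-c^{L/10}/C_0\big).$$

The proof is in Appendix C. For a random DEQ, let $L(\varepsilon,c)$ be the least $L$ such that, for every $q$, with probability tending to one some $g\in\mathcal S(L,c,q)$ has $\|f-g\|_{L^2}\le\varepsilon$.

**Corollary 3.3 (The equivalent depth).** Under Assumptions 2.2 and 2.3 and conditions (i) and (ii), for each integer $c\ge7$ and as $\varepsilon\to0$,
$$(1-o(1))\frac{\log\log(1/\varepsilon)}{\log(30c)}\le L(\varepsilon,c)\le(10+o(1))\frac{\log\log(1/\varepsilon)}{\log c}.$$

*Proof.* Theorem 3.1 forces $\log(1/\varepsilon)\le k\log(\sqrt k/\gamma)$, where $\log k=L\log(30c)$. Gaussian weights satisfy the norm bounds of Theorem 3.2 with probability tending to one, so $c^{L/10}\ge C_0\log(C_0/\varepsilon)$ suffices. ∎

Read at a fixed depth $L$, the same inequalities show that the size needed for error $\varepsilon$ is $p^c$ with $c=(\log(1/\varepsilon))^{\Theta(1/L)}$.

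**Example 3.4 (Tanh DEQ).** Tanh is bounded on a complex strip, so Cauchy's estimates give (ii). Corollary 3.3 therefore applies with $\phi=\sigma=\tanh$. One hidden layer matches the infinite-width CK of this DEQ, while matching its output takes $\Theta(\log\log(1/\varepsilon))$ layers.

**Example 3.5 (ReLU DEQ).** Theorem 3.1 applies to ReLU, centered or not. No norm-bounded Leaky-ReLU network of fixed depth and polynomial size reproduces its features or its finite-width CK with vanishing error.

## 4. Conclusion

A typical DEQ has an advantage over all networks of fixed depth and polynomial size in the two classes studied here. For analytic activations this advantage amounts to only $\Theta(\log\log(1/\varepsilon))$ layers.

The results have limits. The network of Theorem 3.2 is polynomially larger than the DEQ, so it saves sequential steps rather than memory. We have not proved matching upper bounds for ReLU DEQs, for unequal class covariances, for the CK, or within the class $\mathcal B$. The lower bound for scalar outputs is proved only for $\mathcal S$.

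---

# Supplementary Material

## A. Preliminaries

The symbol $C_0$ denotes constants that depend only on the constants in the assumptions. The symbol $C$ denotes constants that may also depend on other fixed parameters, such as $L,c,q,\Lambda,\sigma$. Neither depends on $p$ or on the network.

Let $\xi,\xi',\xi''$ be independent $\mathcal N(0,I_p)$ vectors. For a tensor-valued function $F$, put $\|F\|_r=(\mathbb E\|F(\xi)\|_F^r)^{1/r}$.

**Fact A.1 (Gaussian analysis; see Janson, 1997).** Let $F=\sum_dF_d$ be the Hermite decomposition. Whenever the derivatives are square integrable,
$$\|\nabla^jF\|_2^2=\sum_d d(d-1)\cdots(d-j+1)\|F_d\|_2^2,\qquad F_d(\xi)=\frac1{d!}\mathbb E_{\xi',\xi''}\nabla^dF(\xi')\big[(\xi+\mathrm i\xi'')^{\otimes d}\big].$$
The operator $P_\theta F(\xi)=\mathbb E_{\xi'}F(\theta\xi+\sqrt{1-\theta^2}\,\xi')$ multiplies $F_d$ by $\theta^d$, and $\nabla^jP_\theta=\theta^jP_\theta\nabla^j$. For $r\ge2$ and $\theta^2\le1/(r-1)$ it is hypercontractive: $\|P_\theta F\|_r\le\|F\|_2$. In particular, a polynomial of degree $d$ satisfies $\|F\|_r\le(r-1)^{d/2}\|F\|_2$.

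**Fact A.2 (Master Theorem of Yang & Hu, 2021, without transposes).** Let $\bar A\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries. Consider a fixed finite program that starts from independent standard Gaussian vectors, independent of $\bar A$, and from convergent scalars. Each step either multiplies a vector by $\bar A$, or applies coordinatewise a pseudo-Lipschitz function of earlier vectors and the scalars.

Assign a random variable $Z^u$ to each vector $u$ as follows. Initial vectors receive independent $\mathcal N(0,1)$ variables. Coordinatewise maps act on the variables, with the limiting scalars. The variables $Z^{\bar Au}$ are jointly centered Gaussian, independent of the initial variables, with $\mathbb EZ^{\bar Au}Z^{\bar Au'}=\mathbb EZ^uZ^{u'}$. Then $u^\top u'/m\to\mathbb EZ^uZ^{u'}$ almost surely, for all vectors $u,u'$ of the program.

## B. Proof of Theorem 3.1

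We work within the first class and write $\sqrt p\,x=\mu_1+\mathbf C_1^{1/2}\xi$. The expectation of a nonnegative function under this class is at most $C_0$ times its expectation under the mixture. Put
$$\bar A=A/\sqrt m,\qquad \bar B=B\mathbf C_1^{1/2}/\sqrt p,\qquad \zeta=\sqrt m\,z^*.$$
Fix $\rho\in(2\sigma_a\ell,1)$. The event
$$\mathcal E=\Big\{\sigma_a\ell\|\bar A\|\le\rho,\quad \|B\|\le C_0\sqrt p,\quad \max_{i,j}|\bar A_{ij}|\le m^{-1/2}\log m\Big\}$$
has probability tending to one.

### B.1. A test vector correlated with the DEQ

Let $y_0,\dots,y_k$ be independent $\mathcal N(0,I_p)$ vectors, let $\delta=(2k)^{-1/2}$, and realize
$$\xi=y_0/\sqrt2+\delta(y_1+\dots+y_k).$$
Expectations of functions of the $y_l$ are taken with the weights fixed. Put $v_l=\bar By_l$. For Lipschitz functions $\psi_1,\psi_2:\mathbb R\to[-1,1]$, define
$$t^{(1)}=\psi_1(v_0)\odot v_1,\qquad t^{(l)}=\psi_2(v_0)\odot v_l\odot(\bar At^{(l-1)}),\qquad t=t^{(k)}.$$

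**Lemma B.1.** On $\mathcal E$ we have $\|\mathbb E[tt^\top\mid y_0]\|\le C_0^k$. For suitable $\psi_1,\psi_2$, the quantity $\mathbb E[\zeta^\top t]/m$ converges in probability to a constant $\omega_k\ge(C_0\sqrt k)^{-k}$.

*Proof.* Let $R_l=\mathbb E[t^{(l)}t^{(l)\top}\mid y_0]$ and $D=\operatorname{diag}\psi_2(v_0)$. Then $\|R_1\|\le\|\bar B\|^2$ and
$$R_l=D\big((\bar B\bar B^\top)\odot(\bar AR_{l-1}\bar A^\top)\big)D.$$
The inequality $\|R\odot R'\|\le\|R\|\|R'\|$ gives the first claim.

Set $\zeta^{(0)}=0$ and $\zeta^{(s+1)}=\phi(\sigma_a\bar A\zeta^{(s)}+\sigma_b\bar B\xi)$. On $\mathcal E$, contraction and the bound $\|B\mu_1\|/\sqrt p\le C_0$ give
$$\|\zeta^{(s)}\|\le C_0(\sqrt m+\|\xi\|),\qquad\|\zeta-\zeta^{(s)}\|\le C_0+C_0\rho^s(\sqrt m+\|\xi\|).\tag{1}$$
It is therefore enough to compute $\lim_s\lim_p\mathbb E[t^\top\zeta^{(s)}]/m$.

Given the $y_l$, the rows of $[v_0,\dots,v_k]$ are independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma_{ll'}=y_l^\top\mathbf C_1y_{l'}/p$. By concentration of quadratic forms, $\Gamma\to\tau_0^2I$ almost surely. We apply Fact A.2 conditionally on the $y_l$, with the entries of $\Gamma^{1/2}$ as scalars.

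Let $V_l,T_l,Z_s,U_l,X_s$ be the variables assigned to $v_l,\ t^{(l)},\ \zeta^{(s)},\ \bar At^{(l)},\ \bar A\zeta^{(s)}$. Put $\omega_{l,s}=\mathbb ET_lZ_s$. Then $t^\top\zeta^{(s)}/m\to\omega_{k,s}$ in probability, jointly over the weights and the $y_l$. On $\mathcal E$, hypercontractivity given $y_0$ yields $\mathbb E\|t\|^4\le Cm^2$. With (1), this bounds the second moment of $t^\top\zeta^{(s)}/m$. By uniform integrability, $\mathbb E[t^\top\zeta^{(s)}]/m\to\omega_{k,s}$ in probability.

We have $Z_{s+1}=\phi(\sigma_bV_0/\sqrt2+N_s)$, where $N_s=\sigma_aX_s+\sigma_b\delta\sum_{l\ge1}V_l$ has variance
$$\nu_s=\sigma_a^2\mathbb EZ_s^2+\sigma_b^2\tau_0^2/2.$$
The recursion for $\mathbb EZ_s^2$ does not involve $k$. Also $\mathbb E(Z_{s+1}-Z_s)^2\le\sigma_a^2\ell^2\,\mathbb E(Z_s-Z_{s-1})^2$. Hence $\nu_s$ converges to some $\nu_\infty>0$ that does not depend on $k$. For $s\le\infty$, let $\Phi_s$ be the convolution of $\phi$ with $\mathcal N(0,\nu_s)$, and put
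$$\kappa_{j,s}=\mathbb E\big[\psi_j(V_0)\,\Phi_s^{(j)}(\sigma_bV_0/\sqrt2)\big],\qquad j=1,2.$$

The triple $(N_s,V_l,U_{l-1})$ is Gaussian and independent of $V_0$. Its covariances are
$$\mathbb EV_lU_{l-1}=0,\qquad \mathbb EN_sV_l=\sigma_b\tau_0^2\delta,\qquad \mathbb EN_sU_{l-1}=\sigma_a\omega_{l-1,s}.$$
Gaussian integration by parts gives
$$\omega_{1,s+1}=\sigma_b\tau_0^2\delta\,\kappa_{1,s},\qquad\omega_{l,s+1}=\sigma_a\sigma_b\tau_0^2\delta\,\kappa_{2,s}\,\omega_{l-1,s}\quad(l\ge2).$$

Choose $\psi_j(u)=\tanh\Phi_\infty^{(j)}(\sigma_bu/\sqrt2)$, which is Lipschitz. Gaussian convolution is injective on tempered distributions and $\phi$ is not affine. So neither $\Phi_\infty''$ nor $\Phi_\infty'$ vanishes identically, and $\kappa_{j,s}\to\kappa_{j,\infty}>0$. Consequently
$$\omega_{k,s}\longrightarrow\omega_k=(\sigma_b\tau_0^2\delta)^k\,\kappa_{1,\infty}(\sigma_a\kappa_{2,\infty})^{k-1}\ge(C_0\sqrt k)^{-k}.\qquad∎$$

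### B.2. The test vector is nearly orthogonal to products

Let $\lambda=p^{1/6}$. For a partition $\pi$ of $\{1,\dots,j\}$, a *product* is a tensor $\bigotimes_{I\in\pi}S_I\in(\mathbb R^p)^{\otimes j}$ in which $S_I$ occupies the modes in $I$. Its *cost* is $\lambda^{1-|\pi|}\prod_I\|S_I\|_F$.

Let $\|S\|_\circ$ be the infimum of the total cost over all decompositions of $S$ into finitely many products. This is a norm, invariant under permutations of the modes, and
$$\|S\|_\circ\le\|S\|_F,\qquad\|S\otimes S'\|_\circ\le\lambda^{-1}\|S\|_\circ\|S'\|_F.\tag{2}$$
For scalar $F$, write $[F]_{j,r}=(\mathbb E\|\nabla^jF(\xi)\|_\circ^r)^{1/r}$.

**Lemma B.2.** On $\mathcal E$, every smooth scalar $F$ with bounded derivatives satisfies $|\mathbb E[F(\xi)t_i]|\le Cp\,[F]_{k,2}$ for all $i\le m$.

*Proof.* Given $y_0$, we have $t_i=\langle\Theta,v_1\otimes\dots\otimes v_k\rangle$, where
$$\Theta_{i_1\dots i_k}=\prod_{l\le k}d_l(i_l)\prod_{l<k}\bar A_{i_{l+1}i_l},\qquad|d_l|\le1.$$
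Here $d_k$ includes the indicator of $i_k=i$. Integrating by parts once in each of $y_1,\dots,y_k$ gives
$$\mathbb E[Ft_i]=\delta^k\,\mathbb E\langle\Theta,\bar B^{\otimes k}\nabla^kF\rangle.$$
The map $\bar B^{\otimes k}$ sends products to products, and $\|\bar B\|\le C_0$. So it suffices to show, for every partition $\pi$ of $\{1,\dots,k\}$, that
$$\Big|\Big\langle\Theta,\bigotimes_{I\in\pi}S_I\Big\rangle\Big|\le C(\log m)^k\,m^{1/2-(|\pi|-1)/6}\prod_I\|S_I\|_F.\tag{3}$$

View $1,\dots,k$ as a path. Identifying the vertices within each block gives a connected graph. Choose $|\pi|-1$ path edges that form a spanning tree of it. Color the blocks red and blue so that each of these edges has endpoints of both colors. Among these edges $(l,l+1)$, select those with $l$ in the most frequent residue class modulo 3.

The number of selected edges is $e\ge(|\pi|-1)/3$, and they are disjoint. Call their endpoints *inner* and the other $k-2e$ vertices *outer*. Every unselected edge of the path has an outer endpoint.

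Fix the outer indices. Each unselected edge then contributes a factor that is bounded by $m^{-1/2}\log m$ and depends on at most one inner index. Regard $\Theta$ as a matrix from the blue inner indices to the red inner indices. It is a Kronecker product of $e$ diagonally rescaled copies of $\bar A$ or $\bar A^\top$. Its spectral norm is at most
$$\|\bar A\|^e(m^{-1/2}\log m)^{k-1-e}.$$

Write $\bigotimes_IS_I=S_{\rm red}\otimes S_{\rm blue}$, apply this bound to each slice, and sum over the outer indices. By Cauchy–Schwarz, the products of the slice norms sum to at most $m^{(k-2e)/2}\|S_{\rm red}\|_F\|S_{\rm blue}\|_F$. The total power of $m$ is $(1-e)/2$, which proves (3). ∎

### B.3. Unsaturated neurons have small derivatives

Polynomially large weights could produce polynomially large derivatives, which would cancel the gain in (2). The next lemma shows that the moment condition prevents this. It rests on a Gaussian Landau–Kolmogorov inequality, which we prove by the rotation argument of Maurey and Pisier.

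**Lemma B.3.** For all $j\ge1$, $r\ge2$ and $\eta>0$ there is $q$ such that every hidden preactivation $h$ of every network in $\mathcal S(L,c,q)$ satisfies $\max_{i\le j}\|\nabla^ih\|_r\le Cp^\eta$.

*Proof.* Let $\xi_s=\xi\cos s+\xi'\sin s$. Its velocity $\dot\xi_s$ is standard Gaussian and independent of $\xi_s$. For tensor-valued $F$ with bounded derivatives and $0<\theta\le1$,
$$\nabla F(\xi)=\frac{\mathbb E_{\xi'}[F(\xi_\theta)\otimes\xi']}{\sin\theta}-\mathbb E_{\xi'}\int_0^\theta\nabla^2F(\xi_s)[\dot\xi_s]\,ds.$$
Indeed, the first term equals $\mathbb E_{\xi'}\nabla F(\xi_\theta)$ by integration by parts. By Bessel's inequality, its numerator has Frobenius norm at most $(\mathbb E_{\xi'}\|F(\xi_\theta)\|_F^2)^{1/2}$. Hence
$$\|\nabla F\|_r\le2\theta^{-1}\|F\|_r+\sqrt r\,\theta\,\|\nabla^2F\|_r.$$

Put $M_i=1+\max_{0\le i'\le i}\|\nabla^{i'}h\|_r$. Taking $F=\nabla^{i-1}h$ and $\theta^2=M_{i-1}/M_{i+1}$ gives $M_i^2\le CM_{i-1}M_{i+1}$. Thus $\log M_i+\frac12i^2\log C$ is convex in $i$, and for each fixed $J\ge j$,
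$$M_j\le CM_0^{1-j/J}M_J^{j/J}.\tag{4}$$

We now induct on the layer, proving the claim for all $(j,r,\eta)$ together. Choose $J\ge j$ with $(c+1)j/J\le\eta/2$. For $q\ge\max(r,2/\eta)$, the moment condition gives $M_0\le Cp^{1/q}\le Cp^{\eta/2}$.

We also have $M_J\le Cp^{c+1}$. In the first layer this holds because $h$ is affine. In a later layer, apply the induction hypothesis with $(J,rJ,1/J)$, increasing $q$ if necessary. The chain rule and Hölder's inequality then give $\|\nabla^iu\|_r\le Cp$ for $1\le i\le J$ and every neuron $u$ of the preceding layer. The incoming weights of $h$ have $\ell_1$ norm at most $p^c$, so the bound on $M_J$ follows. Substituting in (4) completes the induction. ∎

### B.4. Shallow networks are uncorrelated with the test vector

**Proposition B.4.** There is $q=q(L,c)$ such that $\|\mathbb E[Yt^\top]\|_F\to0$, uniformly on $\mathcal E$ and over $Y\in\mathcal S(L,c,q)\cup\mathcal B(L,c,\Lambda)$.

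*Proof.* For each partition $\pi$ of $\{1,\dots,j\}$, let $I_\pi$ be a largest block. For smooth $\varphi:\mathbb R\to\mathbb R$, Faà di Bruno's formula and (2) give
$$\|\nabla^j\varphi(h)\|_\circ\le\sum_\pi\lambda^{1-|\pi|}\,|\varphi^{(|\pi|)}(h)|\;\|\nabla^{|I_\pi|}h\|_\circ\prod_{I\ne I_\pi}\|\nabla^{|I|}h\|_F.\tag{5}$$
Put $\beta_l(j)=l(j^{1/l}-1)$. Since $|I_\pi|\ge j/|\pi|$, the AM–GM inequality gives
$$|\pi|-1+\beta_{l-1}(|I_\pi|)\ge\beta_l(j)\qquad(l\ge2).\tag{6}$$
If $h$ is affine, only the partition into singletons contributes to (5), and it carries the factor $\lambda^{-\beta_1(j)}$.

**Smooth networks.** We claim that for all $r\ge2$ and $\eta>0$, and for $q$ large enough,
$$[u_i^{(l)}]_{j,r}\le Cp^{\eta+c(l-1)}\lambda^{-\beta_l(j)},\qquad1\le j\le k.$$
For $l=1$ this follows from (5) and Lemma B.3. For $l\ge2$, use Lemma B.3 and the claim for layer $l-1$, both with $(rk,\eta/k)$ in place of $(r,\eta)$. Passing from $u^{(l-1)}$ to $h_i^{(l)}$ costs a factor $p^c$. Then (5), Hölder's inequality and (6) give the claim for layer $l$.

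Taking $r=2$ and $\eta=1$, every output satisfies
$$[Y_i]_{k,2}\le Cp^{1+cL}\lambda^{-\beta_L(k)}.\tag{7}$$
Here $\beta_L(k)=L(30c-1)\ge29cL$. The matrix $\mathbb E[Yt^\top]$ has at most $mp^c$ entries, so Lemma B.2 gives
$$\|\mathbb E[Yt^\top]\|_F\le Cp^{(c+1)/2+2+cL-29cL/6}\le Cp^{-5/6}.\tag{8}$$

**Norm-bounded networks.** Fix $\eta\in(0,1)$. We construct a smooth approximation of the network that satisfies (7). Below, $C$ may depend on $\eta$, while $C_1$ may not.

Each layer $h^{(l)}$ is $(C_1/\sqrt p)$-Lipschitz in $\xi\in\mathbb R^p$, so $\|\nabla h^{(l)}\|_2\le C_1$. Let $\theta=1/(2k)$ and $Q=I-(I-P_\theta)^D$. The Hermite multipliers of $Q$ lie in $[0,1]$, and by Fact A.1,
$$\|(I-Q)h^{(l)}\|_2^2\le C_1^2\sup_{d\ge1}\frac{(1-\theta^d)^{2D}}{d}.$$
Choose the integer $D$, independent of $p$, so that this is at most $\eta^2$.

The operator $Q$ is a fixed linear combination of operators $P_\vartheta=P_{\sqrt\vartheta}P_{\sqrt\vartheta}$ with $\vartheta\le\theta$. For any norm on tensors, the norm of $P_{\sqrt\vartheta}S$ is pointwise at most $P_{\sqrt\vartheta}$ applied to the norm of $S$. Apply hypercontractivity to the outer factor. To the inner factor apply the Hermite formula or Jensen's inequality, respectively. For $1\le j\le k$ this gives
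$$\|\nabla^jQF\|_{2k}\le C\sqrt{\operatorname{Var}F},\qquad[QF]_{j,2k}\le C[F]_{j,2}.\tag{9}$$

Starting from $\tilde u^{(0)}=x$, define at layer $l$
$$\tilde h=W_l\tilde u^{(l-1)}+b_l,\qquad s_i^2=\operatorname{Var}\tilde h_i,\qquad\tilde u_i^{(l)}=\varphi_i(Q\tilde h_i),$$
where $\varphi_i$ is the convolution of $\sigma_{l,i}$ with $\mathcal N(0,\eta^2s_i^2)$. If $s_i=0$, the neuron is constant and needs no smoothing. Otherwise
$$|\varphi_i-\sigma_{l,i}|\le\eta s_i,\qquad|\varphi_i^{(r)}|\le Cs_i^{1-r}\quad(1\le r\le k).$$

Suppose $\|\tilde u^{(l-1)}-u^{(l-1)}\|_2\le C_1\eta$. Then $\|\tilde h-h^{(l)}\|_2\le C_1\eta$, and the Poincaré inequality for $h^{(l)}$ gives $\sum_is_i^2\le C_1$. Hence
$$\|\tilde u^{(l)}-u^{(l)}\|_2\le\eta\Big(\sum_is_i^2\Big)^{1/2}+\|Q(\tilde h-h^{(l)})\|_2+\|(I-Q)h^{(l)}\|_2\le C_1\eta.$$

Now apply (5) to $\varphi_i(Q\tilde h_i)$, with Hölder's inequality and (9). The $|\pi|-1$ Frobenius factors contribute $Cs_i^{|\pi|-1}$, which cancels the factor $s_i^{1-|\pi|}$ from $\varphi_i^{(|\pi|)}$. In the first layer $Q\tilde h_i$ is affine with bounded gradient. By (6) and induction,
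$$[\tilde u_i^{(l)}]_{j,2}\le Cp^{c(l-1)}\lambda^{-\beta_l(j)}.$$

So $\tilde Y=W_{L+1}\tilde u^{(L)}+b_{L+1}$ satisfies (7), and therefore (8). For any random vector $F$, Cauchy–Schwarz applied to each row gives
$$\|\mathbb E[Ft^\top]\|_F^2\le\|\mathbb E[tt^\top]\|\;\mathbb E\|F\|^2.\tag{10}$$
With $F=Y-\tilde Y$ we obtain $\|\mathbb E[Yt^\top]\|_F\le Cp^{-5/6}+C_1\eta$. Let $p\to\infty$ and then $\eta\to0$. ∎

### B.5. Conclusion of the proof

Let $H=\mathbb E[\zeta t^\top]$. By Lemma B.1, (1) and (10), with probability tending to one,
$$\operatorname{tr}H=m(\omega_k+o(1)),\qquad\|H\|_F^2\le Cm.$$
By Proposition B.4, the $o(1)$ terms below are uniform over the networks.

**Output.** The vector $a$ is independent of $H$, and $a^\top Ha$ has conditional mean $\operatorname{tr}H$ and conditional variance at most $2\|H\|_F^2$. With probability tending to one, $\|a\|^2\le2m$ and
$$\mathbb E[(f-g)\,a^\top t]=\frac{a^\top Ha}{\sqrt m}-a^\top\mathbb E[gt]=\sqrt m\,(\omega_k+o(1)),\qquad\mathbb E(a^\top t)^2\le2mC_0^k.$$

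**Features.** Since $|\operatorname{tr}\mathbb E[Yt^\top]|\le\sqrt m\,\|\mathbb E[Yt^\top]\|_F$,
$$\mathbb E[(z^*-Y)^\top t]=\sqrt m\,(\omega_k+o(1)),\qquad\mathbb E\|t\|^2\le mC_0^k.$$

**CK.** Let $(x',t')$ be an independent copy of $(x,t)$, and put $\Delta=z^*(x)^\top z^*(x')-Y(x)^\top Y(x')$. Since $\|H\|_F^2\ge(\operatorname{tr}H)^2/m$,
$$\mathbb E[\Delta\,t^\top t']=\frac{\|H\|_F^2}m-\|\mathbb E[Yt^\top]\|_F^2\ge\omega_k^2-o(1),\qquad\mathbb E(t^\top t')^2\le mC_0^{2k}.$$
Moreover $\mathbb E\|G-\Sigma_Y\|^2\ge n^{-1}\mathbb E\|G-\Sigma_Y\|_F^2\ge(n-1)\,\mathbb E\Delta^2/C_0$.

In each case, Cauchy–Schwarz and $\omega_k\ge(C_0\sqrt k)^{-k}$ give the stated bound, for some $\gamma>0$ independent of $L$, $c$ and $\Lambda$. For the CK we also use $n=\Theta(m)$. ∎

## C. Proof of Theorem 3.2

Let $s=\lfloor\log_5(c-2)\rfloor\ge1$, $d=5^s$ and $k=2^{sL}$. Then $d+2\le c<5^{s+1}+2\le32^s$, so $\sqrt k\ge c^{L/10}$. It suffices to reach error $C_0e^{-\sqrt k/C_0}$ with widths and row norms $O(p^{d+1})$.

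### C.1. Reduction to one Gaussian

Let $\mathbf C_*=\mathbf C+\sum_i\mu_i\mu_i^\top$. The quantity $y^\top\mathbf C_*^{-1}y$ is the minimum of $u^\top\mathbf C^{-1}u+\sum_i\theta_i^2$ over all decompositions $y=u+\sum_i\theta_i\mu_i$. In particular it is at most $(y-\mu_i)^\top\mathbf C^{-1}(y-\mu_i)+1$ for each $i$.

The density of the mixture is therefore at most $(e\det\mathbf C_*/\det\mathbf C)^{1/2}\le C_0$ times that of $\mathcal N(0,\mathbf C_*)$. So we may take $\sqrt p\,x=\mathbf C_*^{1/2}\xi$, provided we prove the stronger moment bound $\mathbb E|h|^q\le C\sqrt p$. Put $\bar A=A/\sqrt m$, $\bar B=B\mathbf C_*^{1/2}/\sqrt p$ and $\zeta=\sqrt m\,z^*$. Note that $\bar B\xi=Bx$.

### C.2. Derivatives of the fixed point

Write $\zeta=\phi(\chi)$, where $\chi=\sigma_a\bar A\phi(\chi)+\sigma_b\bar B\xi$. The matrix $R=(I-\sigma_a\bar A\operatorname{diag}\phi'(\chi))^{-1}$ has norm at most $1/(1-\rho)$. Implicit differentiation gives $\nabla\chi=\sigma_bR\bar B$ and, for $j\ge2$,
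$$\nabla^j\chi=\sigma_aR\bar A\sum_{|\pi|\ge2}\operatorname{diag}\big(\phi^{(|\pi|)}(\chi)\big)\bigodot_{I\in\pi}\nabla^{|I|}\chi.\tag{11}$$
The derivative $\nabla^j\zeta$ is the same sum taken over all partitions $\pi$, without the factor $\sigma_aR\bar A$.

Regard these derivatives as linear maps $(\mathbb R^p)^{\otimes j}\to\mathbb R^m$, with the Frobenius norm on the domain. The entrywise product $(\mathbb R^m)^{\otimes r}\to\mathbb R^m$ extracts a diagonal, so it has norm one. By (11) and (ii), $\|\nabla^j\chi\|/j!$ is at most the $j$-th coefficient of the power series $F$ determined by
$$F(u)=C_0u+C_0\sum_{r\ge2}(MF(u))^r,\qquad F(0)=0.$$
Likewise, $\|\nabla^j\zeta\|/j!$ is at most the $j$-th coefficient of $\sum_{r\ge1}(MF)^r$. Both series converge near zero, by the analytic implicit function theorem. Hence $\|\nabla^j(v^\top\zeta)\|_F\le C_0^jj!$ everywhere, for every unit vector $v$.

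Let $\zeta_{\le k}$ be the Hermite truncation at degree $k$. For $1\le j\le k/2$, Fact A.1 gives $\|v^\top(\zeta-\zeta_{\le k})\|_2\le(C_0j)^j(k/2)^{-j/2}$. Taking $j$ to be a small multiple of $\sqrt k$, or $j=1$ when $k$ is small, yields
$$\|v^\top(\zeta-\zeta_{\le k})\|_2\le C_0e^{-\sqrt k/C_0}.\tag{12}$$

### C.3. Reduction to a bounded number of trees

Take independent standard Gaussian vectors $\xi_i',\xi_i''$ for $i\le N$. Put $w_i=\xi+\mathrm i\xi_i''$ and
$$\Pi(\xi)=\mathbb E\zeta+\frac1N\sum_{i\le N}\sum_{j=1}^k\frac1{j!}\operatorname{Re}\nabla^j\zeta(\xi_i')[w_i^{\otimes j}].$$
By Fact A.1, the mean of $\Pi$ over these auxiliary vectors is $\zeta_{\le k}$. Each $w=w_i$ satisfies $\mathbb Eww^\top=0$, so Wick's formula gives
$$\mathbb E|\langle S,w^{\otimes j}\rangle|^2\le2^jj!\,\|S\|_F^2.\tag{13}$$
Thus $\mathbb E|v^\top(\Pi-\zeta_{\le k})|^2\le C/N$ for every unit $v$. Fix $N$, independent of $p$, so that this is at most $e^{-2\sqrt k}$.

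Unwinding (11), each $\nabla^j\zeta(\xi')[w^{\otimes j}]$ is a sum of at most $C$ root values of binary trees with $j$ leaves. A leaf $\alpha$ has value $V_\alpha=M_\alpha\bar Bw$. A node $\alpha$ with children $\alpha',\alpha''$ has value
$$V_\alpha=M_\alpha(V_{\alpha'}\odot V_{\alpha''}).$$
The real $m\times m$ matrices $M_\alpha$ do not depend on $w$ and have norm at most $C$.

Let $|\alpha|$ be the number of leaves in the subtree of $\alpha$. For a descendant $\beta$ of $\alpha$, let $J_{\alpha\beta}$ be the product of the matrices $M_\nu\operatorname{diag}V_{\nu''}$ along the path from $\alpha$ to the parent of $\beta$. Here $\nu''$ is the child of $\nu$ off the path, and $J_{\alpha\alpha}=I$. Then $V_\alpha=J_{\alpha\beta}V_\beta$. Call $V_\alpha$ and $J_{\alpha\beta}$ *objects*, of degrees $|\alpha|$ and $|\alpha|-|\beta|$ respectively. There are at most $C$ objects in total.

Each entry of $V_\alpha$ has the form $\langle S,w^{\otimes|\alpha|}\rangle$ with $\|S\|_F\le C$. By (13) and hypercontractivity, each of its moments is bounded. Let $T$ be one plus the largest modulus among these $O(m)$ entries. Every entry of every object is at most $CT^k$ in modulus, and $\mathbb ET^{kr}\le Cp$ for each fixed $r$. The value of $r$ is chosen in Section C.5.

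Apply the error bounds with $v$ parallel to $a$ and with $v$ ranging over the coordinate vectors. By Markov's inequality, we can fix the auxiliary vectors so that simultaneously
$$\Big\|f-\frac{a^\top\Pi}{\sqrt m}\Big\|_2+\Big\|z^*-\frac{\Pi}{\sqrt m}\Big\|_2\le C_0e^{-\sqrt k/C_0},\qquad\|T^k\|_r\le Cp^{1/r}.\tag{14}$$

### C.4. Evaluating the trees in $L$ layers

Objects of degree at most one are affine in $x$. Each of their entries has a coefficient vector of $\ell_1$ norm at most $Cp$.

We claim that each entry of an object of degree $j\ge2$ is a sum of at most $m^4$ monomials, with coefficients bounded by $C$. Each monomial has degree at most 5 in the entries of objects of degree at most $j/2$.

For $V_\alpha$, let $\beta$ be a deepest node in the subtree of $\alpha$ with $|\beta|>j/2$. Then
$$V_\alpha=J_{\alpha\beta}M_\beta(V_{\beta'}\odot V_{\beta''}).\tag{15}$$
All three objects on the right have degree at most $j/2$. Each entry is a sum of $m^2$ monomials of degree 3.

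For $J_{\alpha\beta}$, let $\nu$ be the deepest node on the path with $|\alpha|-|\nu|\le j/2$, and let $\nu'$ be its child on the path. Then
$$J_{\alpha\beta}=J_{\alpha\nu}M_\nu\operatorname{diag}(V_{\nu''})J_{\nu'\beta}.$$
Both $J$ factors have degree at most $j/2$, and $|\nu''|\le j$. Expanding $V_{\nu''}$ by (15) when $|\nu''|\ge2$ proves the claim.

Apply the claim $s$ times. Each entry of an object of degree at most $2^{sl}$ becomes a sum of at most $m^{4(1+5+\dots+5^{s-1})}=m^{d-1}$ monomials. These have degree at most $d$ in the entries of objects of degree at most $2^{s(l-1)}$. Separate real and imaginary parts, pad each monomial with ones, and use
$$x_1\cdots x_d=\frac1{2^dd!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\Big(\sum_i\epsilon_ix_i\Big)^d.$$

One hidden layer with activation $u\mapsto u^d$ therefore passes from degree $2^{s(l-1)}$ to degree $2^{sl}$. A network with $L$ such layers computes $a^\top\Pi/\sqrt m$ and $\Pi/\sqrt m$ exactly. The objects have $O(m^2)$ entries in total, so its widths are $O(p^{d+1})$. Its row norms are $O(p^d)$. By (14), its hidden preactivations satisfy $\|h\|_r\le Cp^{1/r}$.

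### C.5. Replacing the power by $\sigma$

Since $\sigma$ is not a polynomial, there is $u_0$ with $\sigma^{(d)}(u_0)\ne0$. Fix an integer $D>d(L(d+1)+1)$. Solve the Vandermonde system
$$\sum_{i=0}^{D-1}\theta_i\,i^j=\frac{d!}{\sigma^{(d)}(u_0)}\,\mathbf 1_{j=d},\qquad0\le j<D.$$
By Taylor's theorem, the function $\varrho(u)=p\sum_i\theta_i\,\sigma(u_0+ip^{-1/d}u)$ satisfies
$$|\varrho(u)-u^d|\le Cp^{1-D/d}|u|^D\qquad\text{for all }u\in\mathbb R.$$
Replace every power by $\varrho$. The result is a $\sigma$-network of depth $L$ with widths and row norms $O(p^{d+1})$. It has size $p^c$ for large $p$.

Choose $r=2qD^L$ and put $r_l=r/D^{l-1}$. Let $\hat h$ be the value that replaces a preactivation or output $h$ of the power network. Let $\Delta_l$ be the maximum of $\|\hat h-h\|_{r_l}$ over layer $l$, so that $\Delta_1=0$. We have
$$|\varrho(\hat h)-h^d|\le Cp^{1-D/d}|\hat h|^D+d\,|\hat h-h|\,(|h|+|\hat h|)^{d-1}.$$
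As long as $\Delta_l\le1$, we have $\|\hat h\|_{r_l}\le Cp^{1/r}$, and Hölder's inequality gives
$$\Delta_{l+1}\le Cp^{d+1}\big(p^{1-D/d}+\Delta_l\big).$$
By induction, $\Delta_l\le Cp^{L(d+1)+1-D/d}\to0$ for all $l\le L+1$.

The exponent here is a fixed negative number, and increasing $D$ makes it smaller than $-1$. Then the $m+1$ outputs together change by $o(1)$ in $L^2$, so the error bound in (14) persists. Finally, the hidden preactivations $u_0+ip^{-1/d}\hat h$ have $q$-th moment at most $Cp^{q/r}\le C\sqrt p$, as required in Section C.1. ∎
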